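# One-pass computation of empirical diffusion metrics with optimal work and memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute the empirical heat-kernel Sinkhorn metric of $n$ observations on a flat torus, together with its joint influence covariance, in one pass and $O(n)$ operations. With high probability the error is at most $n^{-A}$, for any prescribed $A$. The algorithm covers every bandwidth $n^{-\beta}$ with $\beta<2/d$, the connectivity exponent, and carries $O(n^{\beta d/2+\gamma})$ bits between observations for any fixed $\gamma>0$. Lower bounds on independent samples show that both the order of the work and the memory exponent are optimal. The previous algorithm, due to Schubr, uses $O(n^{1+\eta})$ operations and superlinear memory, and requires a slowly decreasing bandwidth. We also show that the population-centered Gaussian limit holds exactly when $\beta<1/d$. A block correction, computed in the same pass, restores this limit and the bootstrap for all $\beta<2/d$.

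**Keywords:** Sinkhorn normalization, diffusion metric, streaming algorithm, memory lower bound, influence covariance.

**Mathematics Subject Classification (2020):** 62G20, 65C60, 68W27.

## 1 Introduction

At bandwidth $h$, a heat kernel on the $d$-dimensional torus resolves about $R=h^{-d/2}$ cells. This suggests that an empirical diffusion metric should be computable from a summary of size about $R$, with constant work per observation. The difficulty is that the metric depends on the sample through a nonlinear normalization and a nearly singular inverse. One must show that a small summary determines both, and that the reduced problem can be solved in time nearly linear in its size.

Schubr [15] computes the metric and its covariance with $O(nR^2\log^d n)$ operations and $O(nR\log^{d/2}n)$ memory. For $h=n^{-\beta}$ this gives work $O(n^{1+\eta})$ when
$$\beta<\min\Big\{\frac1{4+5s},\frac{\eta}{4d}\Big\}$$
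for an integer $s>d/2$. A smaller $\eta$ therefore forces a wider kernel and a higher extrapolation order.

We remove this tradeoff. For every $\beta<2/d$ our algorithm takes $O(n)$ operations and keeps $O(Rn^\gamma)$ bits. Conversely, approximating the estimator to within $o(n^{-1/2})$ requires reading all but a vanishing fraction of the sample, and approximating it to within $1/n$ in one pass requires $Rn^{-o(1)}$ bits. The inferential conclusions of [15] are retained, and we find the exact range of exponents on which they hold.

The density is fixed, smooth and positive, and constants may depend on all fixed parameters. Real arithmetic, comparisons, elementary functions and score evaluations have unit cost, as in [15]. We also charge unit cost for taking the leading $O(\log n)$ binary digits of a real number and using them as an array address. Without this last operation, bisection gives the same results with work $O(n\log n)$.

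### 1.1 Relation to previous work

The estimator, its influence formula and the computational problem come from Schubr [15, 16]. We prove the statistical facts that we need, since our bandwidths lie outside the range stated in [15]. The half iteration is analyzed by Knight–Ruiz–Uçar [7], and our use of its sup-norm nonexpansiveness follows [15]. Wormell–Reich [17] prove second-order bias and fast normalization for Sinkhorn diffusion maps. Higher-order self-transport expansions are studied in [21]. For the related Sinkhorn Riemannian metric see [11], with fixed-regularization inference in [14] and the small-regularization population limit in [19].

The numerical components have established origins. Local Carathéodory recombination is due to Litterer–Lyons [13]. Kokot–Luedtke [8] use recombination to build coresets for the Sinkhorn divergence at fixed regularization, in time about $n^2$. We multiply by the kernel using the Taylor-series Fourier method of Anderson–Dahleh [3]. Nonequispaced transforms are applied to Sinkhorn iterations in [10] and to graph Laplacians in [1], and solvers for kernel graphs are studied in [2]. Our preconditioner is of auxiliary-space type [18].

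Extrapolation in the sample size is a known form of the jackknife [6, 9]. Li–García Trillos–Li–Suchan [12] use the Efron–Stein inequality to obtain mean-centered limits for graph Laplacian eigenvalues, when $nh^{d/2+2}\gg\log^2n$ in our notation. Our memory bound uses information superadditivity, as in [4], and resembles the gap-Hamming bound of [5]. Zhang [20] treats streaming computation of Gaussian kernel density statistics, which involve no normalization equation or inverse operator.

The main new estimate is that the metric and its covariance are holomorphic functions of the law on a ball whose radius does not shrink with the bandwidth. The ball is measured in a norm that sees only averages over cells. This estimate controls the summary error and the sampling error, and it reduces the memory lower bound to a statement about one bilinear form. Section 3 gives the algorithm, Sections 4 and 5 prove the deterministic estimates, and Section 6 treats sampling and the lower bounds.

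## 2 Target, estimators and main theorem

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\mu=f\,dx$ be a probability law with $f\in C^\infty(\mathbb T^d)$ strictly positive. Fix real smooth scores $u_1,\dots,u_p$. Put $u_a^0=u_a-\mu u_a$ and $D_f=-f^{-1}\operatorname{div}(f\nabla)$. Let $\phi_a$ solve $D_f\phi_a=u_a^0$ with $\mu\phi_a=0$. The target and its influence are
$$G^0_{ab}=\mu(u_a^0\phi_b),\qquad \psi^0_{ab}=u_a^0\phi_b+u_b^0\phi_a-\nabla\phi_a\cdot\nabla\phi_b-G^0_{ab}.\tag{2.1}$$
Write $\Sigma$ for the covariance of $(\psi^0_{ab})_{a\le b}$ under $\mu$. Symmetric matrices are identified with the vectors of their entries $a\le b$.

Let $H_t=e^{t\Delta/2}$, with kernel $k_t$. Each probability law $\nu$ has a unique positive continuous scale $a=a_{t,\nu}$ satisfying the first equation in
$$aH_t(a\nu)=1,\qquad P_\nu v=aH_t(av\nu);\tag{2.2}$$
see, for example, [11, Section 2]. The operator $P=P_\nu$ is Markov, selfadjoint and positive semidefinite on $L^2(\nu)$. For a scalar score $u$ set
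$$g=u-\nu u,\qquad (I\mp P)z_\mp=g,\qquad \nu z_\mp=0,\qquad \mathcal C=2(I+P)^{-1}-I,$$
and define
$$G(t,\nu)=\frac t2\,\nu\big(g(z_--z_+)\big),\qquad \Psi_{t,\nu}=\frac t2\big\{g(z_--z_+)+\mathcal C(z_-Pz_-+z_+Pz_+)\big\}.\tag{2.3}$$
Polarization in $u$ gives the entries $G_{ab}$ and $\Psi_{ab}$. Let $\Sigma(t,\nu)$ be the covariance of $(\Psi_{ab})_{a\le b}$ under $\nu$. Proofs are written for a scalar score.

Fix $\beta$ and an integer $K$, and set
$$0<\beta<\frac2d,\qquad K>\frac1{4\beta},\qquad h=n^{-\beta},\qquad R=h^{-d/2}.\tag{2.4}$$
The bands are $t_\ell=2^{-\ell}h$ for $0\le\ell<K$. Define weights by
$$\sum_\ell c_\ell z^\ell=\prod_{j=1}^{K-1}\frac{z-4^{-j}}{1-4^{-j}},$$
so that $c_*=\sum_\ell c_\ell2^{\ell d/2}>0$. If $\mu_n$ is the empirical law of independent $X_1,\dots,X_n\sim\mu$, the exact quantities of [15] are
$$\widehat G_n=\mathcal G(\mu_n),\qquad \widehat\Sigma_n=\Sigma(h,\mu_n),\qquad\text{where }\ \mathcal G(\nu)=\sum_\ell c_\ell G(t_\ell,\nu).\tag{2.5}$$

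For narrow kernels we also use a corrected estimator. Put $D=\lfloor(1-\beta d/2)^{-1}\rfloor$ and $n_j=\lfloor n/j\rfloor$. Let $\mu_{j,i}$ be the empirical law of the $i$th consecutive block of $n_j$ observations, and set
$$\widehat G_n^{\,c}=\sum_{j=1}^D\frac{e_j}{j}\sum_{i=1}^j\mathcal G(\mu_{j,i}),\qquad e_j=\prod_{l\le D,\ l\ne j}\frac{n_j}{n_j-n_l}.\tag{2.6}$$
If $\beta<1/d$, then $D=1$ and $\widehat G_n^{\,c}=\widehat G_n$. Throughout, $n$ is sufficiently large.

**Theorem 2.1** (Optimal computational inference). *Assume (2.4), and fix $A\ge1$ and $\gamma>0$.*

1. *The algorithm of Section 3 is deterministic and reads the sample once. On every sample it uses $O(n)$ operations and $O(Rn^\gamma)$ registers, and its state between observations has $O(Rn^\gamma)$ bits. With probability $1-O(n^{-A})$ it raises no failure flag and its outputs satisfy*
$$\|\widetilde G_n-\widehat G_n\|+\|\widetilde G_n^{\,c}-\widehat G_n^{\,c}\|+\|\widetilde\Sigma_n-\widehat\Sigma_n\|\le n^{-A}.\tag{2.7}$$

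2. *Suppose that some score is nonconstant, and let $G_n'$ be the output of any randomized algorithm, which may know $f$.*
   - *If it inspects at most $(1-c)n$ observations for a fixed $c>0$, then $\sqrt n\|G_n'-\widehat G_n\|$ does not tend to zero in probability.*
   - *If it makes one pass and $\mathbb P(\|G_n'-\widehat G_n\|\le1/n)\to1$, then its state needs more than $Rn^{-\gamma}$ bits for all large $n$.*

3. *We have $\widetilde\Sigma_n\to\Sigma$ in probability and*
$$\sqrt n\,(\widetilde G_n^{\,c}-G^0)\Longrightarrow N(0,\Sigma),\qquad \sqrt n\,(\widetilde G_n-G^0-B_n)\Longrightarrow N(0,\Sigma),\tag{2.8}$$
*where $B_n$ is deterministic and*
$$\frac nR(B_n)_{ab}\longrightarrow c_*\kappa_d\int\nabla\phi_a\cdot\nabla\phi_b\,dx,\qquad \kappa_d=(2\pi)^{-d/2}\sum_{l=1,3,5,\dots}l^{-1-d/2}.\tag{2.9}$$
*Hence, if some score is nonconstant, $\sqrt n(\widetilde G_n-G^0)\Rightarrow N(0,\Sigma)$ if and only if $\beta<1/d$.*

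4. *If $\widetilde G_n^{\,c*}$ is the corrected output on an ordinary bootstrap resample, then*
$$d_{\rm BL}\Big(\mathcal L\big[\sqrt n(\widetilde G_n^{\,c*}-\widetilde G_n)\mid X_1,\dots,X_n\big],N(0,\Sigma)\Big)\longrightarrow0\quad\text{in probability}.\tag{2.10}$$

Every schedule in [15] satisfies (2.4) with $\beta<1/d$. For those schedules no correction is made, and parts 3 and 4 contain the inferential conclusions of that paper. Studentization of contrasts with positive variance follows from Slutsky's lemma.

### 2.1 Analytic inputs for the exact estimator

Decreasing $\gamma$ if necessary, assume $\gamma<1-\beta d/2$. Fix integers $s\ge2d(A+2)/\gamma$ and $r>(d+s)/2$, and write $\varepsilon=\sqrt t$. The kernel $E_t$ of $(I-t\Delta)^{-r}$ is a mixture of heat kernels, so it is positive with integral one. Its Fourier series gives
$$\|\nabla^jE_t\|_\infty\le C\varepsilon^{-d-j}\qquad(0\le j\le s).\tag{2.11}$$
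Let $\mathcal M_t$ be the Banach space of complex distributions $\sigma$ with $\sigma(1)=0$ and finite norm
$$\|\sigma\|_t=\|E_t*\sigma\|_\infty .$$

**Proposition 2.2** (Exact-estimator inputs). *The following hold as $t\to0$.*

1. *There are constants $G_j$ with $G(t,\mu)=G^0+\sum_{j=1}^{K-1}G_jt^{2j}+O(t^{2K})$. Also $\Psi_{t,\mu}\to\psi^0+G^0$ uniformly.*

2. *For each $\vartheta>0$ there are $c,C>0$ such that, for small $t$, the maps $G(t,\mu+\sigma)$ and $\Sigma(t,\mu+\sigma)$ extend holomorphically to $\|\sigma\|_t<c$ and are bounded there by $C$. The derivative of $G$ in the direction $\eta\in\mathcal M_t$ is $\eta(\Psi_{t,\mu+\sigma})$, and $\|\Psi_{t,\mu+\sigma}\|_\infty\le Ct^{-\vartheta}$.*

3. *Let $V_t(x,y)$ be the symmetric bilinear form of the quadratic Taylor term of $G(t,\mu+\sigma)$, evaluated at $(\delta_x-\mu,\delta_y-\mu)$. Then, uniformly in $x$,*
$$t^{d/2}V_t(x,x)\longrightarrow\kappa_d|\nabla\phi(x)|^2/f(x).$$

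The proposition is proved in Sections 4 and 5.

## 3 A one-pass algorithm

We describe the computation of $\mathcal G(\mu_n)$ and $\Sigma(h,\mu_n)$. A fixed number of copies, with the same parameters, process the blocks of (2.6) during the same pass. If any step is undefined, the algorithm returns zeros and a failure flag. A quantity is called *negligible* if it is $O(n^{-B})$ for every $B$.

### 3.1 Positive local summaries

Let $M$ be the least power of two with $M\ge t_{K-1}^{-1/2}n^{\gamma/(2d)}$. Divide the torus into $N=M^d=O(Rn^{\gamma/2})$ *fine cubes* of side $1/M$. Let $\zeta$ be the largest power of two not exceeding $n^{-A-3}$, and let $s_*$ be the dimension of the polynomials of degree less than $s$.

Each fine cube stores its observation count and at most $s_*$ atoms with positive weights. A new observation is processed as follows.

1. Round its coordinates down to multiples of $\zeta$ and add it, with weight one, to its cube.
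2. If that cube now has $s_*+1$ atoms $x_i$, find a nonzero vector $(v_i)$ with $\sum_iv_i\pi(x_i)=0$ for every polynomial $\pi$ of degree less than $s$. Subtract $v\cdot\min_{v_i>0}(w_i/v_i)$ from the weight vector $w$.
3. Round the weights in that cube down to multiples of $\zeta$, and delete atoms of weight zero.

Step 2 is Gaussian elimination of fixed size. Since $\sum_iv_i=0$, some $v_i$ is positive. The step therefore keeps the weights nonnegative, makes one of them zero, and preserves all moments of degree less than $s$.

After the pass, normalize the weights. The result is a law $\widetilde\nu=\sum_iw_i\delta_{x_i}$ with at most $s_*N$ atoms.

### 3.2 Fourier multiplication

Fix a band $t$. Truncate $k_t(x)=\sum_je^{-2\pi^2t|j|^2}e^{2\pi ij\cdot x}$ to $|j|_\infty\le\Omega=\lceil t^{-1/2}\log n\rceil$. The discarded sum is at most $Ct^{-d/2}e^{-\pi^2\log^2n}$.

Take a dyadic grid with between $4\Omega$ and $8\Omega$ points per side, and let $x_i'$ be the grid point nearest $x_i$. In $e^{2\pi ij\cdot(x_i-x_i')}$, replace the exponential in each coordinate by its Taylor polynomial of degree $\lceil\log^2n\rceil$. The arguments have modulus at most $\pi/4$, so the error is negligible.

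Using these approximate characters in both variables gives a real symmetric matrix $\widetilde K$ whose entries differ negligibly from $k_t(x_i-x_{i'})$. Each Taylor monomial is a function of $j$ times a function of $x_i$. Thus $\widetilde K$ is applied by two fast Fourier transforms per monomial, in $O(N\log^Cn)$ operations altogether.

### 3.3 Scaling and preconditioned solves

Let $J=\lceil\log^3n\rceil$. Starting from $y_0=1$, compute componentwise
$$y_{j+1}=\Big\{\frac{y_j}{\widetilde K(wy_j)}\Big\}^{1/2}\ \ (j<J),\qquad \widetilde a=\frac1{\widetilde K(wy_J)},\qquad \widetilde Pv=\widetilde a\,\widetilde K(w\widetilde av).\tag{3.1}$$
Replace $(I+P)^{-1}$ by
$$\frac12\sum_{j<J}\Big(\frac{I-\widetilde P}2\Big)^j.\tag{3.2}$$

For the singular inverse, let $M_t$ be the least power of two with $M_t\ge t^{-1/2}$. The *coarse cubes* have side $1/M_t$ and are unions of fine cubes. Given a law $\nu$, write $\bar v$ for the $\nu$-average of $v$ on each coarse cube, and define
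$$\mathcal B(v)=\nu\big((v-\bar v)^2\big)+M_t^{-d}\sum_{Q\sim Q'}(\bar v_Q-\bar v_{Q'})^2,\tag{3.3}$$
where the sum runs over adjacent coarse cubes.

Let $\mathcal B^{-1}F$ be the centered function $v$ with $\mathcal B(v,v')=\nu((F-\nu F)v')$ for all $v'$. Then $v-\bar v=F-\bar F$, and $\bar v$ solves a constant-coefficient lattice Poisson equation. For $\nu=\widetilde\nu$, the fast Fourier transform therefore computes $v$ in $O(N\log n)$ operations. Obtain $\widetilde z_-$ by performing $J$ steps of
$$z\leftarrow z+\frac1{\log n}\,\mathcal B^{-1}\{g-(I-\widetilde P)z\}\tag{3.4}$$
from $z=0$. Substitute (3.1), (3.2) and $\widetilde z_-$ into (2.3), polarize, and form (2.5) under $\widetilde\nu$.

## 4 Summary, scaling and gap bounds

We first compare the summary with the sample. We then study the normalization and the Dirichlet form of any law that puts comparable mass in all coarse cubes.

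**Lemma 4.1** (Summary accuracy). *On every sample and at every band,*
$$\|\widetilde\nu-\mu_n\|_t\le Cn^{-A-1},\qquad \sum_{Q\text{ fine}}|\widetilde\nu(Q)-\mu_n(Q)|\le C\zeta .$$
*The same holds for each block.*

*Proof.* Rounding a position leaves it in its cube, and each update loses at most $s_*\zeta$ of weight. This gives the second bound.

On each fine cube, replace a test function $v$ by its Taylor polynomial of degree $s-1$. Step 2 preserves the integral of this polynomial. Only the Taylor remainder and the roundings contribute to the error, so
$$|(\widetilde\nu-\mu_n)v|\le C\big(M^{-s}\|\nabla^sv\|_\infty+\zeta\|v\|_{C^1}\big).$$
Take $v=E_t(x-\cdot)$ and use (2.11), together with $\varepsilon^{-d}\le Cn$ and $(M\varepsilon)^{-s}\le n^{-A-2}$. □

Call $\nu$ *$\Lambda$-regular* at $t\le1$ if $\Lambda^{-1}\le M_t^d\nu(Q)\le\Lambda$ for every coarse cube. In the next two lemmas $\nu$ is $\Lambda$-regular and constants are independent of $t$.

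We use two Gaussian bounds. If $x,y$ lie in equal or adjacent coarse cubes, then $k_t(x-y)\ge cM_t^d$. If their cubes differ by a shortest lattice vector $z$, then $k_t(x-y)\le CM_t^de^{-c|z|^2}$. In particular $H_t\nu\asymp1$.

**Lemma 4.2** (Scale and trajectory). *We have $a\asymp1$ on the torus. Put $\rho_v=e^vH_t(e^v\nu)$. On each fixed sup-norm ball,*
$$\|v-\log a\|_{L^2(\nu)}\le C\|\rho_v-1\|_{L^2(\nu)}.\tag{4.1}$$
*The iterates $v_{j+1}=v_j-\frac12\log\rho_{v_j}$ from $v_0=0$ are uniformly bounded, and $\|v_j-\log a\|_{L^2(\nu)}\le Ce^{-cj}$.*

*Proof.* Integrate the first equation of (2.2) over a coarse cube $Q$ and keep only $Q\times Q$. This gives $cM_t^d(\int_Qa\,d\nu)^2\le\nu(Q)$, so $\int_Qa\,d\nu\le CM_t^{-d}$. Hence $H_t(a\nu)\le C$ and $a\ge c$. In turn $H_t(a\nu)\ge c$ and $a\le C$.

Consider
$$\Phi(v)=\frac12\iint e^{v(x)+v(y)}k_t(x-y)\,d\nu\,d\nu-\nu v .$$
Its $L^2(\nu)$ gradient is $\rho_v-1$. Since $k_t$ is positive and positive semidefinite, its Hessian in the direction $w$ lies between $\nu(\rho_vw^2)$ and $2\nu(\rho_vw^2)$. On a sup-norm ball we have $\rho_v\asymp1$, and therefore
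$$\Phi(v)-\Phi(\log a)\asymp\|v-\log a\|^2_{L^2(\nu)}\asymp\|\rho_v-1\|^2_{L^2(\nu)}.$$
This proves (4.1).

The iteration map is $v\mapsto\frac12\{v-\log H_t(e^v\nu)\}$. It is nonexpansive in sup norm and fixes $\log a$, so the iterates are bounded. Apply $2e^{w(x)+w(y)}\le e^{2w(x)}+e^{2w(y)}$ with $w=-\frac12\log\rho_{v_j}$ to get
$$\Phi(v_j)-\Phi(v_{j+1})\ge\tfrac12\nu(\rho_{v_j}-1-\log\rho_{v_j})\ge c\{\Phi(v_j)-\Phi(\log a)\}.$$
Geometric convergence follows. □

**Lemma 4.3** (Preconditioner and gap). *For real $v$,*
$$\nu(v(I-P)v)\asymp\mathcal B(v),\qquad ct\operatorname{Var}_\nu v\le\mathcal B(v)\le C\operatorname{Var}_\nu v .$$

*Proof.* By Lemma 4.2,
$$\nu(v(I-P)v)\asymp\iint(v(x)-v(y))^2k_t(x-y)\,d\nu\,d\nu .$$
Pairs in a common cube control the first term of (3.3). Pairs in adjacent cubes control the second, by Jensen's inequality.

For the reverse inequality write $v=(v-\bar v)+\bar v$. The first part contributes at most $C\nu((v-\bar v)^2)$, because $H_t\nu\le C$. For the second, sum the lattice-path bound
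$$\sum_Q(\bar v_{Q+z}-\bar v_Q)^2\le C|z|^2\sum_{Q\sim Q'}(\bar v_Q-\bar v_{Q'})^2$$
against $M_t^{-d}e^{-c|z|^2}$. The variance bounds hold because the nonzero eigenvalues of the lattice Laplacian lie between $cM_t^{-2}$ and $4d$. □

The population law $\mu$ is regular at every $t\le1$. From now on write $b=fa_{t,\mu}$, so that $bH_tb=f$ and $P_\mu v=H_t(bv)/H_tb$. For any $\nu$ put
$$L_\nu=\frac2t(I-P_\nu),\qquad \varphi=\frac t2z_-,\qquad\text{so that}\quad L_\nu\varphi=g .$$

**Lemma 4.4** (Population expansion). *At $\nu=\mu$ we have $b=\sqrt f+O(t)$ and $\varphi=\phi+O(t)$ in every $C^j$. The expansion of $G(t,\mu)$ in Proposition 2.2 holds.*

*Proof.* The equation $\mathsf b_t\,e^{t\Delta/2}\mathsf b_t=f$ has a unique formal power series solution with smooth coefficients and constant term $\sqrt f$, since each new coefficient enters multiplied by $2\sqrt f$. Its truncation $b^{(l)}$ satisfies $b^{(l)}H_tb^{(l)}=f+O(t^l)$ in every $C^j$. By (4.1), $\|b-b^{(l)}\|_2=O(t^l)$.

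The identity $b=f/H_tb$ and the bound $\|H_tv\|_{C^j}\le Ct^{-d/4-j/2}\|v\|_2$ turn this into a $C^j$ estimate, with a loss independent of $l$. Thus $\mathsf b_t$ is an asymptotic expansion of $b$ in $C^\infty$.

The series $e^{t\Delta/2}\mathsf b_t$ solves the same equation with $-t$ in place of $t$, so it equals $\mathsf b_{-t}$. On smooth functions $P_\mu$ therefore has the expansion
$$\mathsf P_tv=\frac{e^{t\Delta/2}(\mathsf b_tv)}{\mathsf b_{-t}}=v-\frac t2D_fv+\cdots,\qquad \mathsf P_{-t}=\mathsf P_t^{-1}.$$
Since $\mu P_\mu=\mu$, every coefficient of $\mathsf P_t-I$ has centered range. As $D_f$ is invertible on smooth centered functions, the equations
$$\frac2t(I-\mathsf P_t)\mathsf v=g,\qquad \frac1t(\mathsf P_{-t}-\mathsf P_t)\mathsf y=g$$
have unique centered formal solutions, both with constant term $\phi$. The second operator is even in $t$, so $\mathsf y$ is even.

By Lemma 4.3, truncations of $\mathsf v$ approximate $\varphi$ in $L^2$ to any order. The identity $\varphi=P_\mu\varphi+tg/2$ upgrades this to $C^j$ as before.

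Finally, $y=\frac t2(z_--z_+)$ solves $(I-P_\mu^2)y=tP_\mu g$, and $\mathsf y$ solves the formal version of this equation. Since $I-P_\mu^2\succeq I-P_\mu$, truncations of $\mathsf y$ approximate $y$ in $L^2$ to any order. The expansion follows from $G(t,\mu)=\mu(gy)$. □

## 5 Inverse and covariance bounds

We first show that the iterations compute the exact metric of the summary. We then prove the rest of Proposition 2.2, which compares different laws.

**Lemma 5.1** (Solver accuracy). *Let $\nu$ be a finite law that is $\Lambda$-regular at every band, with $\Lambda$ fixed. Applied to $\nu$, Sections 3.2 and 3.3 return $\mathcal G(\nu)$ and $\Sigma(h,\nu)$ with negligible error.*

*Proof.* The exact half map is nonexpansive and its iterates are bounded. By induction the computed iterates stay bounded above and below, and each step adds a negligible error to $\log y_j$. Lemma 4.2 then makes $\|y_J-a\|_{L^2(\nu)}$ negligible. Since $k_t\le CR$, the last step of (3.1) makes $\widetilde a-a$ negligible in sup norm. Hence $\widetilde P-P$ is negligible as a map from $L^2(\nu)$ to $L^\infty(\nu)$.

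We have $\|(I-P)/2\|\le1/2$ on $L^2(\nu)$, so (3.2) has negligible error. By Lemma 4.3, the version of (3.4) with $P$ contracts centered functions by the factor $1-c/\log n$ in the norm $\mathcal B^{1/2}$. This norm is equivalent to the $L^2(\nu)$ norm up to a power of $n$. Replacing $P$ by $\widetilde P$ therefore preserves the contraction and moves its fixed point negligibly. Also $(1-c/\log n)^J$ is negligible.

Thus $z_\pm$, whose norms are $O(t^{-1})$, are computed with negligible $L^2(\nu)$ error, and $Pz_\pm$ with negligible uniform error. The products in (2.3) have polynomially bounded $L^2(\nu)$ norms and negligible errors. The same then holds for their covariances. □

### 5.1 Bandwidth-uniform stability

Define
$$\|v\|_{j,q}=\sum_{|\alpha|\le j}\varepsilon^{|\alpha|}\|\partial^\alpha v\|_{L^q},\qquad [v]_q=\|\nabla v\|_{2r-1,q},$$
and let $W_q$ be the space with norm $\|\cdot\|_{2r,q}$.

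If $\nu=\mu+\sigma$ with $\|\sigma\|_t\le1$, then $\nu=(I-t\Delta)^r\rho$ for a uniformly bounded function $\rho$. So $\nu$ acts by taking at most $2r$ scaled derivatives $\varepsilon\partial$ and integrating against $\rho$. Scaled derivatives of $k_t$ are bounded by $Ck_{2t}$. Leibniz's rule and Young's inequality give, for $1\le q\le\infty$,
$$|\nu v|\le C\|v\|_{W_1},\qquad \|H_t(v\nu)\|_{W_q}\le C\|v\|_{W_q},\qquad \|H_t(v\sigma)\|_{W_q}\le C\|\sigma\|_t\|v\|_{W_q}.\tag{5.1}$$

By Poisson summation, a Fourier multiplier that is a fixed Schwartz function of $\varepsilon j$ is convolution with the periodization of $\varepsilon^{-d}S(\cdot/\varepsilon)$, for a fixed Schwartz function $S$. This applies to $I-(I+H_t)^{-1}$. Hence $(I+H_t)^{-1}$ is convolution with a measure of bounded total variation and first absolute moment $O(\varepsilon)$.

**Lemma 5.2** (Holomorphic scale). *For small $t$, the equation $aH_t(a\nu)=1$ has a bounded holomorphic solution $\sigma\mapsto a\in W_\infty$ on a ball $\|\sigma\|_t<c$. On this ball $P_\nu$ and $(I+P_\nu)^{-1}$ are bounded on $W_q$. The radius and the bounds do not depend on $t$.*

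*Proof.* The kernel of $P_\mu-H_t$ is $k_t(x-y)\{b(y)/H_tb(x)-1\}$. By Lemma 4.4, it and its scaled derivatives are bounded by $C\varepsilon k_{2t}$. So $(I+P_\mu)^{-1}$ is uniformly bounded on $W_q$ and on $L^\infty$.

Put $a_0=a_{t,\mu}$ and $F(\alpha,\sigma)=\alpha+\log\{a_0H_t(a_0e^\alpha\nu)\}$. By (5.1), $F$ is holomorphic and uniformly bounded on a fixed ball of $W_\infty\times\mathcal M_t$. At the origin $F=0$ and $\partial_\alpha F=I+P_\mu$. Cauchy's estimates make
$$\alpha\longmapsto\alpha-(I+P_\mu)^{-1}F(\alpha,\sigma)$$
a contraction of a fixed smaller ball when $\|\sigma\|_t<c$. Its fixed point is holomorphic in $\sigma$ and is $O(\|\sigma\|_t)$.

Take $a=a_0e^\alpha$. Then $P_\nu-P_\mu=O(\|\sigma\|_t)$ on $W_q$, and a Neumann series bounds $(I+P_\nu)^{-1}$. For real $\sigma$ the fixed point is real, so at a probability law $a$ is the scale of (2.2). □

Fix $4\le q<\infty$, with conjugate exponent $q'$. Define
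$$\Gamma_\nu v(x)=\frac1t\,a(x)\int k_t(x-y)\,a(y)\,(v(x)-v(y))^2\,\nu(dy).$$
Consider $(v(x)-v(y))/\varepsilon$ and its scaled derivatives of order at most $2r$ in each variable. Each has norm at most $C[v]_q$ in $L^q(k_{2t}(x-y)\,dx\,dy)$. For the undifferentiated term this follows from $\|v(\cdot+z)-v\|_q\le|z|\,\|\nabla v\|_q$. The other terms are scaled derivatives of $\nabla v$, or zero.

Symmetry gives
$$\nu(wL_\nu v)=\frac1t\iint(v(x)-v(y))(w(x)-w(y))\,a(x)a(y)k_t(x-y)\,\nu(dx)\,\nu(dy).$$
Leibniz's rule and Hölder's inequality now yield
$$\varepsilon\|L_\nu v\|_{W_q}\le C[v]_q,\qquad |\nu(wL_\nu v)|\le C[v]_q[w]_{q'},\qquad \|\Gamma_\nu v\|_{W_{q/2}}\le C[v]_q^2.\tag{5.2}$$

The operator $L_\nu$ has divergence form only when paired with $\nu$. To obtain an equation between fixed spaces, we use
$$\mathcal A_\sigma v=fL_\nu v+H_t(\sigma L_\nu v).$$
Let $\mathcal X$ be $W_q$ modulo constants, with norm $[\,\cdot\,]_q$. Let $\mathcal Y$ be the functions in $W_q$ with Lebesgue integral zero, normed by
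$$\|F\|_{\mathcal Y}=\varepsilon\|F\|_{W_q}+\sup\Big\{\Big|\int Fw\Big|:\|\nabla w\|_{q'}\le1\Big\}.$$

**Lemma 5.3** (Uniform inverse). *For small $t$, and on a ball $\|\sigma\|_t<c$ independent of $t$, the operator $\mathcal A_\sigma:\mathcal X\to\mathcal Y$ has a uniformly bounded inverse that is holomorphic in $\sigma$.*

*Proof.* For smooth $w$,
$$\int w\,\mathcal A_\sigma v=\int(w-H_tw)\,fL_\nu v+\nu(H_tw\cdot L_\nu v).$$
We have $\|w-H_tw\|_{q'}\le C\varepsilon\|\nabla w\|_{q'}$ and $[H_tw]_{q'}\le C\|\nabla w\|_{q'}$. So (5.1) and (5.2) bound $\mathcal A_\sigma:\mathcal X\to\mathcal Y$ uniformly. It is holomorphic in $\sigma$, and Cauchy's estimate gives $\|\mathcal A_\sigma-\mathcal A_0\|\le C\|\sigma\|_t$. It remains to invert $\mathcal A_0$.

Let $L_\flat=\frac2t(I-H_t)$. On functions of integral zero,
$$L_\flat^{-1}=\frac t2I+S_t(-\Delta)^{-1},$$
where $S_t$ has multiplier $x/(e^x-1)$ at $x=2\pi^2t|j|^2$. This is a Schwartz function of $\varepsilon j$. The Calderón–Zygmund theorem bounds $\nabla\Delta^{-1}\operatorname{div}$ on $L^{q'}$, so by duality $\|\nabla\Delta^{-1}F\|_q\le C\|F\|_{\mathcal Y}$. Therefore
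$$[L_\flat^{-1}F]_q\le C\|F\|_{\mathcal Y}.\tag{5.3}$$

Since $b\asymp1$, the form $\mathcal E(v)=\int v\mathcal A_0v$ on real functions is comparable to $\int vL_\flat v$. The multiplier of $L_\flat$ is comparable to $(|j|^{-2}+t)^{-1}$. Hence for real $F$ of integral zero, $\mathcal A_0v=F$ has a unique $L^2$ solution of integral zero, and
$$\|v\|_2^2+\mathcal E(v)\le C\|F\|_*^2,\qquad \|F\|_*^2=\sum_{j\ne0}(|j|^{-2}+t)|\widehat F_j|^2.\tag{5.4}$$
If $F\in\mathcal Y$, then $\|F\|_*\le C\|F\|_{\mathcal Y}$, and $v=P_\mu v+tF/(2f)$ lies in $W_q$.

Direct substitution gives the ground-state identity
$$\mathcal A_0v=b\{L_\flat(bv)-(L_\flat b)v\}.\tag{5.5}$$
The functions $b$, $1/b$ and $L_\flat b$ are bounded in every $C^j$. Apply (5.3) to $L_\flat(bv)=F/b+(L_\flat b)v$, using Poincaré's inequality on the test functions. This gives
$$[v]_q\le C(\|F\|_{\mathcal Y}+\|v\|_{W_q})\le C(\|F\|_{\mathcal Y}+\|v\|_q+\varepsilon[v]_q).$$
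By Ehrling's inequality, $\|v\|_q\le\theta\|\nabla v\|_q+C_\theta\|v\|_2$ for every $\theta>0$. Absorbing the small terms and using (5.4), we get $[v]_q\le C\|F\|_{\mathcal Y}$. Complex $F$ are handled by taking real and imaginary parts. □

*Proof of Proposition 2.2, parts 1 and 2.* The function $fg+H_t(g\sigma)$ has integral $\nu g=0$ and is bounded in $\mathcal Y$. Solve $\mathcal A_\sigma\varphi=fg+H_t(g\sigma)$, and normalize by $\nu\varphi=0$. By (5.1), the map $v\mapsto fv+H_t(v\sigma)$ is injective on $W_q$ for small $\|\sigma\|_t$. Hence $L_\nu\varphi=g$.

So $\varphi$ is holomorphic in $\sigma$, with $\|\varphi\|_{W_q}+[\varphi]_q\le C$. Also $z_+$ is holomorphic and bounded in $W_\infty$. It follows that $G=\nu(g\varphi)-\frac t2\nu(gz_+)$ is holomorphic and bounded.

Insert $P\varphi=\varphi-tg/2$ and $L_\nu(\varphi^2)=2g\varphi-2\Gamma_\nu\varphi$ into (2.3). The result is
$$\Psi=2g\varphi-2(I+P)^{-1}\Gamma_\nu\varphi-\frac t2\{gz_+-\mathcal C(z_+Pz_+)\}.\tag{5.6}$$
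By (5.2), $\Psi$ is holomorphic and bounded in $W_{q/2}\subset W_2$. Products of polarized influences are then bounded in $W_1$, which proves the assertion about $\Sigma$. The scaled Sobolev inequality gives $\|\Psi\|_\infty\le Ct^{-d/q}$, and we choose $q\ge d/\vartheta$.

To identify the derivative in a direction $\eta$, differentiate (2.2). This gives $\dot a/a=-(I+P)^{-1}\{aH_t(a\eta)\}$, and so
$$\nu(U\dot a/a)=-\eta\big(P(I+P)^{-1}U\big)$$
for smooth $U$. Now $\nu(gz_\mp)$ is the stationary value of $z\mapsto\nu(2gz-z^2\pm zPz)$, so we may differentiate with $z=z_\mp$ held fixed. The variation of $g$ is constant and $\nu z=0$. The derivative is therefore
$$\eta(2gz-z^2\pm2zPz)\pm2\nu(zPz\cdot\dot a/a)=\eta\big(gz\pm\mathcal C(zPz)\big),$$
where we used $z=g\pm Pz$. Subtracting the two cases gives $\eta(\Psi)$.

At $\nu=\mu$, Lemma 4.4 and Taylor's formula give $\Gamma_\mu\varphi\to|\nabla\phi|^2$ uniformly. The operator $(I+P_\mu)^{-1}$ is bounded on $L^\infty$, and $P_\mu v\to v$ uniformly for smooth $v$. Hence
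$$2(I+P_\mu)^{-1}\Gamma_\mu\varphi\longrightarrow|\nabla\phi|^2\quad\text{uniformly}.\tag{5.7}$$
With (5.6) and Lemma 4.4, this proves part 1. □

### 5.2 The quadratic response

*Proof of Proposition 2.2, part 3.* Fix $x_0$, and put $\eta=\delta_{x_0}-\mu$ and $\nu_\theta=\mu+\theta\eta$. We seek the coefficient of $\theta^2$ in $G(t,\nu_\theta)$, up to $o(\varepsilon^{-d})$. All estimates are uniform in $x_0$.

The derivative of $\frac t2\nu_\theta(gz_+)$, computed above, is $O(t)$ on a disc $|\theta|<c\varepsilon^d$. By Cauchy's estimate this term contributes $O(t\varepsilon^{-d})$, and we discard it.

Write $\omega_\theta=a_{t,\nu_\theta}\nu_\theta=b\,dx+\theta\omega_1+\theta^2\omega_2+\cdots$. The equation $\omega_\theta H_t\omega_\theta=\nu_\theta$ gives
$$\omega_1H_tb+bH_t\omega_1=\eta,\qquad \omega_2H_tb+bH_t\omega_2=-\omega_1H_t\omega_1.\tag{5.8}$$
Since $H_tb=b+O(t)$, the first equation implies
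$$\omega_1=\omega_*+e\,dx+O_{\rm TV}(t),\qquad \omega_*=b(x_0)^{-1}(I+H_t)^{-1}\delta_{x_0},\tag{5.9}$$
with $e$ bounded in $C^1$ and $\int(1+|y-x_0|/\varepsilon)\,|\omega_*|(dy)\le C$.

Let
$$\mathcal E_\theta(v)=\frac1t\iint(v(x)-v(y))^2k_t(x-y)\,\omega_\theta(dx)\,\omega_\theta(dy),$$
so that $\mathcal E_0=\mathcal E$. Write $\varphi=\varphi_0$ and $\chi=\partial_\theta\varphi_\theta|_{\theta=0}$. Completing the square gives
$$\nu_\theta(g_\theta\varphi_\theta)=2\nu_\theta(g_\theta\varphi)-\mathcal E_\theta(\varphi)+\mathcal E_\theta(\varphi_\theta-\varphi).$$
The coefficient of $\theta^2$ is therefore $O(1)-\mathcal E^{(2)}+\mathcal E(\chi)$, where $\mathcal E^{(2)}$ is the corresponding coefficient of $\mathcal E_\theta(\varphi)$. Put $\mathbf p=\nabla\varphi(x_0)$. Sums below run over $\xi\in2\pi\varepsilon\mathbb Z^d\setminus\{0\}$, and $\hat k=e^{-|\xi|^2/2}$.

*The term $\mathcal E^{(2)}$.* Test the second equation of (5.8) against $v=2(I+P_\mu)^{-1}\Gamma_\mu\varphi$. This eliminates $\omega_2$ and gives
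$$\mathcal E^{(2)}=\iint k_t(x-y)\Big\{\frac{(\varphi(x)-\varphi(y))^2}t-v(x)\Big\}\,\omega_1(dx)\,\omega_1(dy).$$
The integrand is bounded by $Ck_{2t}(x-y)$. By (5.9) we may therefore replace $\omega_1$ by $\omega_*$, at cost $o(\varepsilon^{-d})$.

Apply Taylor's formula to each Gaussian image in $k_t$, and use (5.7). The integrand differs from $t(\mathbf p\cdot\nabla)^2k_t(x-y)$ by at most $(o(1)+C|x-x_0|)\varepsilon^{-d}$. Passing to Fourier series,
$$-\mathcal E^{(2)}=b(x_0)^{-2}\sum_\xi(\mathbf p\cdot\xi)^2\frac{\hat k}{(1+\hat k)^2}+o(\varepsilon^{-d}).\tag{5.10}$$

*The term $\mathcal E(\chi)$.* Divide $L_{\nu_\theta}\varphi_\theta=g_\theta$ by the scale and differentiate:
$$b^{-1}\mathcal A_0\chi=\frac2t\int(\varphi(y)-\varphi(\cdot))\,k_t(\cdot-y)\,\omega_1(dy)+gH_t\omega_1-\eta(u)H_tb.\tag{5.11}$$
Call a function $U$ *small* if $\|U\|_1\le C$ and $\|U\|_\infty\le C\varepsilon^{-d}$. Splitting its Fourier series at $|j|=l$ gives $\|U\|_*^2\le Cl^d+C(l^{-2}+t)\varepsilon^{-d}$ for every $l$. Hence $\|U\|_*^2=o(\varepsilon^{-d})$.

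The last two terms of (5.11) are small, and so is the contribution of the $O_{\rm TV}(t)$ term in (5.9). The contribution of $e\,dx$ is bounded, because $k_t$ is even. For $\omega_*$ we use
$$\frac2t(\varphi(y)-\varphi(x))k_t(x-y)=2\,\mathbf p\cdot\nabla k_t(x-y)+O\big((1+|y-x_0|/\varepsilon)\,k_{2t}(x-y)\big).$$
It follows that $\mathcal A_0\chi-bF$ is small, where $F=2\,\mathbf p\cdot\nabla H_t\omega_*$.

Let $w=L_\flat^{-1}F$. Its Fourier coefficients are $O(|j|^{-1}e^{-ct|j|^2})$, so $\|w\|_2^2=o(\varepsilon^{-d})$. By (5.5), $\mathcal A_0(w/b)=bF-(L_\flat b)w$. Then (5.4) gives $\mathcal E(\chi-w/b)=o(\varepsilon^{-d})$, while $\mathcal E(w/b)=\int wF+o(\varepsilon^{-d})$. Evaluating $\int wF$, which is $O(\varepsilon^{-d})$, we obtain
$$\mathcal E(\chi)=b(x_0)^{-2}\sum_\xi(\mathbf p\cdot\xi)^2\frac{2\hat k^2}{(1-\hat k)(1+\hat k)^2}+o(\varepsilon^{-d}).\tag{5.12}$$

The fractions in (5.10) and (5.12) add to $\hat k/(1-\hat k^2)=\sum_{l\text{ odd}}e^{-l|\xi|^2/2}$. After multiplication by $\varepsilon^d$, the sum over $\xi$ is a Riemann sum of a bounded, rapidly decreasing function. Moreover
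$$(2\pi)^{-d}\int(\mathbf p\cdot\xi)^2e^{-l|\xi|^2/2}\,d\xi=(2\pi)^{-d/2}\,l^{-1-d/2}\,|\mathbf p|^2 .$$
Since $b^2\to f$ and $\nabla\varphi\to\nabla\phi$ uniformly, the claim follows. □

## 6 Sampling and lower bounds

Put $\|\sigma\|=\max_\ell\|\sigma\|_{t_\ell}$ and $\delta=(R\log n/n)^{1/2}$. Then $\delta$ decays as a power of $n$, and $\delta^{D+1}=o(n^{-1/2})$. We write $n^{o(1)}$ for a factor that is $O(n^\vartheta)$ for every $\vartheta>0$.

Expand $\mathcal G(\mu+\sigma)=\mathcal G(\mu)+\sum_{j\ge1}T_j(\sigma)$ in homogeneous polynomials. By Proposition 2.2 and Cauchy's estimates, the remainder after degree $j$ is $O(\|\sigma\|^{j+1})$ near zero, and
$$|T_j(\sigma)|\le C_j\|\sigma\|^j,\qquad |T_j'(\sigma)\eta|\le n^{o(1)}\|\sigma\|^{j-1}\|\eta\|_{\rm TV}.\tag{6.1}$$
By homogeneity these bounds hold for all $\sigma$. Also $T_1(\sigma)=\sigma(\overline\Psi)$, where $\overline\Psi=\sum_\ell c_\ell\Psi_{t_\ell,\mu}\to\psi^0+G^0$ uniformly.

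Call a law $\lambda$ *good* if, for a fixed $\Lambda$, it is $\Lambda$-regular at every band and $\|\lambda-\mu\|\le\Lambda\delta$. The law $\mu$ is good.

**Lemma 6.1** (Sampling expansion). *Let $\lambda$ be good, and let $\lambda_m$ be the empirical law of $m\asymp n$ independent draws from $\lambda$. For any fixed $B$, the law $\lambda_m$ is good, with a larger constant, with probability $1-O(n^{-B})$. For fixed $j$,*
$$\mathbb E\|\lambda_m-\mu\|^j\le C_j\delta^j,\qquad \operatorname{Var}T_j(\lambda_m-\mu)\le n^{o(1)}\delta^{2j-2}/n.\tag{6.2}$$
*There are coefficients $\alpha_i$, depending on $n$ and $\lambda$ but not on $m$, such that*
$$\mathcal G(\lambda_m)=\mathcal G(\lambda)+(\lambda_m-\lambda)\psi^0+\sum_{i=1}^{D-1}\frac{\alpha_i}{m^i}+o_{\mathbb P}(n^{-1/2}).\tag{6.3}$$
*All bounds are uniform in $\lambda$.*

*Proof.* Regularity follows from Chernoff's bound, since each coarse cube expects at least $cn/R$ points. For $Y\sim\lambda$, the variable $E_t(x-Y)$ lies in $[0,CR]$ and has bounded mean, so its variance is $O(R)$. Bernstein's inequality on a net of polynomial size, with the Lipschitz bound in (2.11), gives $\|\lambda_m-\lambda\|\le C_B\delta$ outside an event of probability $O(n^{-B})$. This norm never exceeds $CR$, so the moment bounds follow.

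Resampling one draw changes $\lambda_m$ by at most $2/m$ in total variation. The Efron–Stein inequality, (6.1) and the moment bounds give the variance bound.

To compute $\mathbb ET_j(\lambda_m-\mu)$, expand the multilinear form and group the index tuples by their pattern of coincidences. A pattern with $l$ distinct indices has weight $m(m-1)\cdots(m-l+1)/m^j$. The mean is therefore a polynomial in $1/m$ of degree less than $j$, with constant term $T_j(\lambda-\mu)$.

Now truncate the Taylor series at degree $D$. By (6.2), each term of degree at least two equals its mean up to $o_{\mathbb P}(n^{-1/2})$. The constant terms, together with $\mathcal G(\mu)+T_1(\lambda-\mu)$, add to $\mathcal G(\lambda)+O(\delta^{D+1})$. Finally, $T_1(\lambda_m-\lambda)-(\lambda_m-\lambda)\psi^0$ is centered with variance $o(1/n)$. □

**Lemma 6.2** (Memory lower bound). *Let $u$ be nonconstant. A one-pass algorithm that returns $\widehat G_n$ to within $1/n$, with probability tending to one, needs more than $Rn^{-\gamma}$ bits for all large $n$.*

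*Proof.* Suppose that $S\le Rn^{-\gamma}$ bits suffice along a subsequence. By averaging over its random choices, we may assume the algorithm is deterministic. We construct two samples on which it returns the same answer although the estimators differ by more than $2/n$.

*The quadratic kernel.* Let $V=\sum_\ell c_\ell V_{t_\ell}$. It is symmetric, has $\mu$-mean zero in each variable, and satisfies $T_2(\sigma)=\iint V\,d\sigma\,d\sigma$ for measures of mass zero. By (6.1),
$$\Big\|\int V(x,\cdot)\,\sigma(dx)\Big\|_\infty\le n^{o(1)}\|\sigma\|.\tag{6.4}$$
Apply this to $\delta_x-\mu$, to $\delta_x-\delta_{x'}$, and to $(v-\mu v)\mu$ with $|v|\le1$. With (2.11) we obtain
$$|V|\le n^{o(1)}R,\qquad \operatorname{Lip}V\le n^{o(1)}Rh^{-1/2},\qquad \sup_x\int|V(x,y)|\,\mu(dy)\le n^{o(1)}.\tag{6.5}$$
By Proposition 2.2(3) and $c_*>0$, we have $V(x,x)\ge cR$ on a fixed open set. For such $x$, the Lipschitz bound gives $V(x,y)\ge cR/2$ when $|x-y|\le n^{-o(1)}h^{1/2}$. Therefore $\iint V^2\,d\mu\,d\mu\ge n^{-o(1)}R$.

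*What the state retains.* Let $m=\lfloor n/2\rfloor$, and let $Z$ be the state after $m$ observations. With norms taken under $\mu$, define
$$w=\frac1n\sum_{i\le m}V(X_i,\cdot),\qquad \bar w=\mathbb E[w\mid Z],\qquad v_n=\mathbb E\|w\|_2^2\ge n^{-o(1)}R/n .$$
By (6.2) and (6.4), $\mathbb E\|w\|_\infty^2\le n^{o(1)}R/n$.

The observations are independent, so their mutual informations with $Z$ satisfy $\sum_iI(X_i;Z)\le S\log2$. The last bound of (6.5) and Pinsker's inequality give
$$\mathbb E\|\bar w\|_1^2\le\frac{n^{o(1)}}n\sum_{i\le m}\mathbb E\|\mathcal L(X_i\mid Z)-\mu\|^2_{\rm TV}\le n^{o(1)}\frac Sn .$$
Consequently
$$\mathbb E\|\bar w\|_2^2=\mathbb E\,\mu(\bar ww)\le\mathbb E\big(\|\bar w\|_1\|w\|_\infty\big)\le n^{o(1)}\sqrt{SR}/n=o(v_n).$$

Draw a second first half, conditionally independent of the original given $Z$ and with the same conditional law. Let $w'$ be its associated function. Then $\mathbb E\|w-w'\|_2^2=(2-o(1))v_n$. Expanding the fourth power of a centered sum and using (6.5),
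$$\mathbb E\|w\|_2^4\le3v_n^2+n^{-3}\sup_x\|V(x,\cdot)\|_2^4\le4v_n^2 .$$
By the Paley–Zygmund and Markov inequalities, the event
$$\|w-w'\|_2^2\ge v_n,\qquad \|w-w'\|_\infty\le n^{1/4}\sqrt{v_n}\tag{6.6}$$
has probability bounded away from zero.

*The contradiction.* Continue both first halves with the same independent second half, and put $\tau=n^{-1}\sum_{i>m}(\delta_{X_i}-\mu)$. Both complete samples have law $\mu^{\otimes n}$, and they produce the same output. Their exact estimators thus differ by at most $2/n$ with probability tending to one.

Expand both estimators to a fixed degree at which the remainder is $O_{\mathbb P}(1/n)$. Terms of degree at least three have equal means in the two samples, and (6.2) bounds their fluctuations. We obtain
$$U+2\tau(w-w')=O_{\mathbb P}\big(n^{o(1)}Rn^{-3/2}+n^{-1}\big),\tag{6.7}$$
where $U$ depends only on the two first halves.

Condition on first halves satisfying (6.6). By the Berry–Esseen theorem, $\tau(w-w')$ is within Kolmogorov distance $O(n^{-1/4})$ of a centered normal law. That law has standard deviation at least $c\sqrt{v_n/n}\ge n^{-o(1)}\sqrt R/n$. Since $R$ and $n/R$ are positive powers of $n$, this exceeds the scale on the right of (6.7) by a power of $n$. This contradicts (6.7). □

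*Proof of Theorem 2.1.* **Part 1.** Each observation costs $O(1)$ operations, and the state consists of $O(N)$ numbers of $O(\log n)$ bits. After the pass there are $O(J)$ kernel multiplications and preconditioner solves. They cost $O(N\log^Cn)=O(Rn^\gamma)=o(n)$ operations and registers. These counts do not depend on the sample.

With probability $1-O(n^{-A})$, the law $\mu_n$ and all block laws are good, by Lemma 6.1. Their summaries are then good, by Lemma 4.1. Proposition 2.2(2) and Cauchy's estimate make $G$ and $\Sigma$ uniformly Lipschitz near $\mu$. Passing to the summaries therefore changes them by $O(n^{-A-1})$, and Lemma 5.1 adds a negligible error. The weights $e_j$ are bounded, so (2.7) follows.

**Part 3.** Proposition 2.2 gives $\mathcal G(\mu)=G^0+O(h^{2K})=G^0+o(n^{-1/2})$. It also gives $\widehat\Sigma_n=\Sigma(h,\mu)+O_{\mathbb P}(\delta)\to\Sigma$.

The $e_j$ are the Lagrange weights for evaluation at zero from the nodes $1/n_j$. Thus $\sum_je_j=1$ and $\sum_je_jn_j^{-i}=0$ for $1\le i<D$. Each family of blocks omits fewer than $D$ observations. So (6.3) with $\lambda=\mu$ gives
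$$\widehat G_n^{\,c}=G^0+\mu_n\psi^0+o_{\mathbb P}(n^{-1/2}).$$
Without the correction, the proof of Lemma 6.1 gives
$$\widehat G_n=G^0+B_n+\mu_n\psi^0+o_{\mathbb P}(n^{-1/2}),\qquad B_n=\sum_{j=2}^{D+1}\mathbb ET_j(\mu_n-\mu).\tag{6.8}$$
Here $\mathbb ET_2(\mu_n-\mu)=n^{-1}\int V(x,x)\,\mu(dx)$, and the other terms are $O(\delta^3)=o(R/n)$. Proposition 2.2(3) yields (2.9). The central limit theorem and (2.7) yield (2.8). The last assertion holds because $R/\sqrt n\to0$ exactly when $\beta<1/d$.

**Part 4.** Condition on a good $\mu_n$, and apply the same argument with $\lambda=\mu_n$. The resampled block laws are good with high probability, so the numerical bounds of part 1 apply to them. Hence
$$\widetilde G_n^{\,c*}=\widetilde G_n+(\mu_n^*-\mu_n)\psi^0+o_{\mathbb P}(n^{-1/2})$$
conditionally, where $\mu_n^*$ is the resampled law. Since $\psi^0$ is bounded, the bootstrap central limit theorem for means gives (2.10).

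**Part 2.** The memory bound is Lemma 6.2. For the work bound take a nonconstant score, so that $G^0>0$. The centered function $\phi$ vanishes somewhere, and at that point $\psi^0\le-G^0<0$. As $\psi^0$ is continuous and centered, its variance is positive.

We may assume the algorithm inspects exactly $\lfloor(1-c)n\rfloor$ observations. Given its random choices and everything it has read, the unread observations are independent with law $\mu$. By (6.8), $\sqrt n(\widehat G_n-G_n')$ is then the sum of a conditionally fixed quantity, an asymptotically nondegenerate normal variable, and $o_{\mathbb P}(1)$. It cannot tend to zero in probability. □

### 6.1 Inference from the stored summary

When no correction is needed, a bootstrap replicate does not require a second look at the sample. Let $\widetilde\nu_Q$ be the normalized restriction of $\widetilde\nu$ to an occupied fine cube $Q$. Let $N_Q^*$ be the number of points of an ordinary resample that fall in $Q$. These counts are multinomial, with probabilities given by the stored counts. Put
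$$\nu^\circ=\sum_Q\frac{N_Q^*}{n}\,\widetilde\nu_Q .$$

**Corollary 6.3** (Sublinear replicates). *Let $\beta<1/d$. Given $(N_Q^*)$, Sections 3.2 and 3.3 applied to $\nu^\circ$ return a matrix $\widetilde G_n^\circ$ in $O(Rn^\gamma)$ operations, and*
$$\widetilde G_n^\circ-\mathcal G(\mu_n^*)=o_{\mathbb P}(n^{-1/2}).$$
*Thus (2.10) holds for $\widetilde G_n^\circ$. For small $\gamma$ each replicate costs $o(\sqrt n)$ operations.*

*Proof.* Given the data, $\nu^\circ$ is an average of $n$ independent laws $\widetilde\nu_Q$. By Lemma 4.1 its mean is within $O(n^{-A-1})$ of $\mu_n$ in $\|\cdot\|$. The Bernstein argument of Lemma 6.1 applies to this average, and $\nu^\circ$ has the same cube masses as $\mu_n^*$. So $\nu^\circ$ is good with probability tending to one, and Lemma 5.1 applies.

Since $\delta^2=o(n^{-1/2})$, we have
$$\mathcal G(\nu^\circ)-\mathcal G(\mu_n^*)=(\nu^\circ-\mu_n^*)\overline\Psi+o_{\mathbb P}(n^{-1/2}).$$
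The linear term has conditional mean $O(n^{-A-1})$. Its conditional variance is at most $n^{-1}\max_Q(\operatorname{osc}_Q\overline\Psi)^2=o(1/n)$. Markov's inequality turns the resulting joint convergence in probability into conditional convergence. □

## 7 Examples and resource comparison

Take the example of [15], with $d=1$, $f=1$ and $u=\cos2\pi x$. Here $G^0=\int|\phi'|^2=1/(8\pi^2)$ and $\Sigma=9/(128\pi^4)$. The schedules of [15] require $\beta<1/9$ and at least three bands. Theorem 2.1 gives the centered Gaussian limit with a single band whenever $1/4<\beta<1$. At $\beta=1$ the limit becomes
$$N\Big(\frac{\kappa_1}{8\pi^2},\ \frac9{128\pi^4}\Big),\qquad \kappa_1\approx0.674 .$$
In general, a single band suffices without correction for $d\le3$, and with correction for $d\le7$.

The exponent $2/d$ cannot be raised. Suppose $\beta>2/d$ and $u$ is nonconstant. With probability tending to one, some $X_i$ with $i\le\log n$ has $|g(X_i)|\ge c$ and lies at distance at least $n^{-1/d}/\log^2n$ from all other observations. The diagonal entries of $P$ are at most one, so $P_{ij}\le k_h(X_i-X_j)/k_h(0)$. Hence $1-P_{ii}$ is negligible. Testing the Dirichlet form on the indicator of $X_i$ gives
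$$\mu_n(gz_-)\ge\frac{g(X_i)^2}{n(1-P_{ii})},$$
while $\mu_n(gz_+)$ is bounded. Therefore $G(h,\mu_n)\to\infty$ in probability.

| Quantity | Schubr [15] | This paper | Lower bound |
|---|---|---|---|
| Work | $O(nR^2\log^dn)$ | $O(n)$ | $(1-o(1))n$ observations read |
| Memory | $O(nR\log^{d/2}n)$ registers | $O(Rn^\gamma)$ registers and state bits | $Rn^{-o(1)}$ bits in one pass |
| Bootstrap replicate | $O(nR^2\log^dn)$ | $O(Rn^\gamma)$ if $\beta<1/d$, otherwise $O(n)$ | not claimed |

*Table 1: Resources at bandwidth $h=n^{-\beta}$, with $R=h^{-d/2}$.*

The constant in $O(n)$ grows with $d$ and $A/\gamma$ through the size of the local moment systems. The memory lower bound concerns evaluation of the specified estimator to accuracy $1/n$. If only inference on $G^0$ is wanted, one may choose $\beta$ small and obtain $O(n)$ work with $O(n^\eta)$ memory for any fixed $\eta>0$.

## References

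[1] D. Alfke, D. Potts, M. Stoll and T. Volkmer, NFFT meets Krylov methods: fast matrix-vector products for the graph Laplacian of fully connected networks, arXiv:1808.04580.

[2] J. Alman, T. Chu, A. Schild and Z. Song, Algorithms and hardness for linear algebra on geometric graphs, arXiv:2011.02466.

[3] C. Anderson and M. D. Dahleh, Rapid computation of the discrete Fourier transform, *SIAM J. Sci. Comput.* **17** (1996), 913–919.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, An information statistics approach to data stream and communication complexity, *J. Comput. System Sci.* **68** (2004), 702–732.

[5] P. Indyk and D. Woodruff, Tight lower bounds for the distinct elements problem, *Proc. 44th IEEE FOCS* (2003).

[6] J. Jiao and Y. Han, Bias correction with jackknife, bootstrap, and Taylor series, *IEEE Trans. Inform. Theory* **66** (2020), 4392–4418.

[7] P. A. Knight, D. Ruiz and B. Uçar, A symmetry preserving algorithm for matrix scaling, *SIAM J. Matrix Anal. Appl.* **35** (2014), 931–955.

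[8] A. Kokot and A. Luedtke, Coreset selection for the Sinkhorn divergence and generic smooth divergences, arXiv:2504.20194.

[9] V. Koltchinskii, Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank, arXiv:2205.10280.

[10] R. Lakshmanan, A. Pichler and D. Potts, Nonequispaced fast Fourier transform boost for the Sinkhorn algorithm, *Electron. Trans. Numer. Anal.* **58** (2023), 289–315.

[11] H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer and L. Tamanini, The Riemannian geometry of Sinkhorn divergences, *Ann. Inst. H. Poincaré C Anal. Non Linéaire* **43** (2026), 1079–1144.

[12] C. Li, N. García Trillos, H. Li and L. Suchan, Central limit theorems for the eigenvalues of graph Laplacians on data clouds, arXiv:2507.18803.

[13] C. Litterer and T. Lyons, High order recombination and an application to cubature on Wiener space, *Ann. Appl. Probab.* **22** (2012), 1301–1327.

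[14] T. L. Saidi, F. Gunsilius and G. Mena, Second-order Sinkhorn geometry and $\sqrt n$-inference, arXiv:2610.36488.

[15] S. Schubr, Fourier computation of empirical diffusion metrics, preprint, October 30, 2026.

[16] S. Schubr, Statistical inference for empirical heat-kernel Sinkhorn metrics, Luminary Research Archive, edition 3 (2026), as cited in [15].

[17] C. L. Wormell and S. Reich, Spectral convergence of diffusion maps: improved error bounds and an alternative normalization, *SIAM J. Numer. Anal.* **59** (2021), 1687–1734.

[18] J. Xu, The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids, *Computing* **56** (1996), 215–235.

[19] L. Xu, On the convergence of the Sinkhorn Riemannian metric for measures with density, arXiv:2612.40317.

[20] Q. Zhang, Streaming algorithms for Gaussian kernel density statistics, arXiv:2609.09622.

[21] Higher-order expansions and bias correction for entropic self-transport, preprint, arXiv:2612.51171.
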